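# One-Step Weakenings of Universal Restriction: A Trichotomy and an Infinite Quasi-Polynomial Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Medical ontologies record what a patient lacks or must not receive. Such statements call for universal restriction, which makes the Description Logic $\mathcal{EL}$ intractable. Le Duc and Brieulle proposed to specify constructors by separate categorical properties and to keep only the inexpensive ones. We determine how far this idea can go for *one-step* properties. These are sound Horn rules, applied to all concepts built from $\top,\bot,\sqcap,\exists,\forall$, with no restriction in the premises and with every variable of the conclusion under exactly one restriction. A reasoner must find every unsatisfiability that the properties derive, and may find others that hold under the set-theoretical semantics. For finitely many properties on a single role, and ontologies of concept and role inclusions, the cost of reasoning is polynomial, complete for $\mathrm{DTIME}(2^{O(\log^2 n)})$, or ExpTime-complete. The polynomial case consists exactly of the consequences of one explicit family, and this boundary persists with transitive roles. For properties that mention several roles, and ontologies of concept inclusions, every class $\mathrm{DTIME}(2^{O(\log^j n)})$ with $j\ge2$ occurs. The lower bounds need no complexity assumption.

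## 1. Introduction

Large medical terminologies are written in the Description Logic (DL) $\mathcal{EL}$ because reasoning in it takes polynomial time. They also contain negative knowledge, and the natural tool for expressing it, universal restriction, makes reasoning ExpTime-hard (Baader et al., 2005). Le Duc and Brieulle (2025) seek a way out in category theory. They treat concepts as objects and subsumptions as arrows, specify each constructor by a list of properties, and delete or weaken the costly items. They identify

$$\exists R.x\sqcap\forall R.y\to\exists R.(x\sqcap y)\tag{1}$$

as costly, and propose in its place the detection of binary disjointness:

$$\frac{x\sqcap y\to\bot}{\exists R.x\sqcap\forall R.y\to\bot}\tag{2}$$

How much more than (2) can a tractable logic afford? There are infinitely many candidates, because a property may have many restrictions and arbitrary side conditions. One candidate is

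$$\frac{x_0\sqcap x_1\to\bot\qquad x_0\sqcap y\to z\qquad x_1\sqcap y\to z}{\exists R.x_0\sqcap\exists R.x_1\sqcap\forall R.y\to\exists R.z}\tag{3}$$

**Example 1.** A patient receives a tablet and an infusion, and receives only antibiotics. No tablet is an infusion, and an antibiotic in either form is a systemic antibiotic. Property (3) concludes that the patient receives a systemic antibiotic. Property (1) would reach this conclusion from either medication alone. Property (3) consumes two disjoint witnesses and returns one. This suggests that it can usefully be iterated only $O(\log n)$ times on an ontology of size $n$. □

We answer the question for one-step properties, which include (1)–(3). We ask for the cost of *any* sound reasoner that derives at least what the properties derive. A lower bound of this kind cannot be avoided by a better algorithm, by adding further sound properties, or by adding weakened negation or disjunction. Write $\mathrm{QP}_j=\mathrm{DTIME}(2^{O(\log^j n)})$. Our results are the following.

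* **A trichotomy (Theorem 1).** On ontologies without transitive roles, each finite set of sound single-role one-step properties has a polynomial-time reasoner, is $\mathrm{QP}_2$-complete, or is ExpTime-complete. Properties (2), (3) and (1) represent the three cases. In particular, the optimal running time for (3) is $n^{\Theta(\log n)}$.
* **The exact limit of tractability (Corollary 1).** With or without transitive roles, such a set has a polynomial-time reasoner iff it follows from a family $\mathsf D_k$, for some $k$. Apart from $\top\to\forall R.\top$, this family contains two disjointness tests of bounded arity and one further law.
* **An infinite hierarchy (Theorem 2).** If properties may mention several roles, then for each $j\ge2$ some finite set of sound one-step properties is $\mathrm{QP}_j$-complete on ontologies of concept inclusions.

We apply properties to all concepts. The logic $\mathcal{EL}^{\to}$ of Le Duc and Brieulle applies them to polynomially many objects determined by the ontology, so our bounds do not conflict with its running time. They do show that some such limitation is necessary. The derivation of (1) in Lemma 8 of that paper uses a single universal restriction, so their weakened $\exists/\forall$ property yields (1) once all concepts are objects.

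Sections 2 and 3 define the two semantics. Section 4 states the trichotomy, and Sections 5 and 6 prove its lower and upper bounds. Section 7 constructs the hierarchy. Sections 8 and 9 discuss earlier work and open questions.

## 2. Set-theoretical Semantics

Concepts are built from concept names, $\top$ and $\bot$ using $C\sqcap D$, $\exists R.C$ and $\forall R.C$, where $R$ is a role name. The empty conjunction is $\top$. An *ontology* $\mathcal O$ is a finite set of general concept inclusions (GCIs) $C\sqsubseteq D$, role inclusions $P\sqsubseteq R$ and transitivity axioms $S\circ S\sqsubseteq S$. A role $S$ is *transitive* if its transitivity axiom is in $\mathcal O$. The relation $\sqsubseteq^*$ is the reflexive and transitive closure of the role inclusions.

Interpretations and models are the usual Tarskian ones. An *instance* is a pair $(\mathcal O,C_0)$. It is *satisfiable* if $C_0$ is nonempty in some model of $\mathcal O$. Satisfiability is in ExpTime (Tobies, 2001).

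## 3. Categorical Semantics

**Definition 1 (concept category).** A *concept category* for $\mathcal O$ is a preorder $\to$ on the set of all concepts with the following *basic properties*.

* $\mathsf B_c$: $\bot\to X\to\top$.
* $\mathsf B_\sqcap$: $X\to Y\sqcap Z$ iff $X\to Y$ and $X\to Z$.
* $\mathsf B_m$: $X\to Y$ implies $\exists R.X\to\exists R.Y$ and $\forall R.X\to\forall R.Y$.
* $\mathsf B_\sqsubseteq$: $X\to Y$ for each GCI $X\sqsubseteq Y$ in $\mathcal O$.
* $\mathsf B_h$: $\exists P.X\to\exists R.X$ and $\forall R.X\to\forall P.X$ for each $P\sqsubseteq R$ in $\mathcal O$.
* $\mathsf B_\circ$: $\exists S.\exists S.X\to\exists S.X$ and $\forall S.X\to\forall S.\forall S.X$ for transitive $S$.

We write $X\leftrightarrows Y$ when there are arrows in both directions.

**Definition 2 (one-step property).** A *term* is a conjunction of variables, $\top$ and $\bot$. A *one-step property* consists of a finite set $\Gamma$ of arrows between terms (its premises) and a conclusion $C\to D$. Here $C$ is a conjunction of restrictions whose fillers are terms, and $D$ is one such restriction or $\bot$. Each restriction uses a fixed role name or a role parameter $R$. The property is *single-role* if it uses only $R$, and $R$ ranges over all role names.

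*Formal meaning.* A category satisfies the property if, for each value of $R$ and each substitution of concepts for variables, it contains the conclusion whenever it contains the premises. The property is *sound* if the same holds for set inclusion in every interpretation.

*Informal meaning.* The property says how restrictions on one object combine, given how their fillers are related.

For a set $\Pi$ of properties, the concept categories satisfying $\Pi$ are closed under intersection. An arrow is *derivable* if it belongs to the least one. If $\Pi$ is sound, then $\mathcal O$ entails every derivable arrow.

**Definition 3 (reasoner).** Let $\Pi$ be sound. A *reasoner for $\Pi$* is a terminating algorithm that accepts every instance in which $C_0\to\bot$ is derivable and rejects every satisfiable instance. The set $\Pi$ is *hard* for a complexity class if each language in the class has a polynomial-time reduction that sends members to instances of the first kind and non-members to instances of the second. It is *complete* if, in addition, some reasoner for $\Pi$ runs within the class.

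This is a promise problem in the sense of Even et al. (1984). Hardness passes to every sound logic that derives more, including logics with more constructors.

**Lemma 1.** *If $\Pi$ is $\mathrm{QP}_j$-hard with $j\ge2$, then for some $\varepsilon>0$ no reasoner for $\Pi$ runs in time $O(2^{\varepsilon\log^j n})$. If $\Pi$ is ExpTime-hard, the same holds for time $O(2^{n^\varepsilon})$.*

*Proof.* By the time hierarchy theorem (Hartmanis and Stearns, 1965), some language in $\mathrm{QP}_j$ is not decidable in time $O(2^{\log^j n})$. Its reduction takes time $O(n^c)$ for some $c$. A reasoner with $\varepsilon<1/(2c^j)$ would decide it within the forbidden bound. The second statement follows in the same way. □

## 4. Three Types of Properties

Fix a sound single-role property $\pi$ with premises $\Gamma$ and conclusion

$$\exists R.a_1\sqcap\dots\sqcap\exists R.a_l\sqcap\forall R.b_1\sqcap\dots\sqcap\forall R.b_m\to D.$$

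Write $s\le s'$ if the arrow $s\to s'$ between terms follows from $\Gamma$ by the preorder laws, $\mathsf B_c$ and $\mathsf B_\sqcap$. This is propositional Horn entailment. Terms modulo equivalence form a finite meet-semilattice $\Lambda$ with top $\top$ and bottom $\bot$. Put $b=b_1\wedge\dots\wedge b_m$. If $D=\exists R.d$, put $I=\{i: a_i\wedge b\le d\}$.

**Lemma 2.** *Suppose that $\top\ne\bot$ in $\Lambda$ and that $a_i\wedge b\ne\bot$ for all $i$. Then either $D=\forall R.d$ and $b\le d$, or $D=\exists R.d$ and $I\ne\varnothing$.*

*Proof.* Take the domain $\Lambda\setminus\{\bot\}$ and interpret each variable $x$ as $\{g:g\le x\}$. Each term $s$ then denotes $\{g:g\le s\}$, so $\Gamma$ holds. Give the element $\top$ the $R$-successors $a_i\wedge b$. If $D$ is universal and $b\ne\bot$, also give it the successor $b$. This element satisfies the left side of the conclusion, so by soundness it satisfies $D$. The claim follows. □

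**Definition 4 (types).** The property $\pi$ has *type 1* if one of the following holds.

* (a) $\top=\bot$ in $\Lambda$, or $a_i\wedge b=\bot$ for some $i$.
* (b) $D=\forall R.d$, and $d=\top$, or $b=\bot$, or $b_j\le d$ for some $j$.
* (c) $D=\exists R.d$ and $l\ge1$, and $b\le d$ or $a_i\le d$ for some $i$.

Otherwise $\pi$ has *type 2* if $D=\exists R.d$ and $b\wedge\bigwedge_{i\in I}a_i=\bot$. It has *type 3* in all remaining cases.

The type is computable in polynomial time.

**Example 2.** Properties (2), (3) and (1) have types 1, 2 and 3 respectively. The law $\forall R.x\sqcap\forall R.y\to\forall R.(x\sqcap y)$ has type 3. □

For $k\ge1$, let $\mathsf D_k$ consist of $\top\to\forall R.\top$ and the following three properties of type 1.

$$\mathsf D_k^\bot:\quad\frac{x_0\sqcap x_1\sqcap\dots\sqcap x_k\to\bot}{\exists R.x_0\sqcap\forall R.x_1\sqcap\dots\sqcap\forall R.x_k\to\bot}$$

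$$\mathsf D_k^\forall:\quad\frac{x_1\sqcap\dots\sqcap x_k\to\bot}{\forall R.x_1\sqcap\dots\sqcap\forall R.x_k\to\forall R.\bot}$$

$$\mathsf D_k^\exists:\quad\exists R.\top\sqcap\forall R.x_1\sqcap\dots\sqcap\forall R.x_k\to\exists R.(x_1\sqcap\dots\sqcap x_k)$$

**Lemma 3.** *If $\pi$ has type 1 and $k\ge m$, then every concept category satisfying $\mathsf D_k$ satisfies $\pi$.*

*Proof.* Pad the universal conjuncts with copies of $\forall R.\top$. In case (a), either the premises give $\top\to\bot$, or $\mathsf D_k^\bot$ applies. In case (b), use $\top\to\forall R.\top$, $\mathsf D_k^\forall$ or $\mathsf B_m$ respectively. In case (c), use $\mathsf D_k^\exists$ or $\mathsf B_m$ respectively. Each time, $\mathsf B_c$ and $\mathsf B_m$ complete the derivation. □

**Theorem 1 (trichotomy).** *Let $\Pi$ be a finite set of sound single-role one-step properties.*

1. *If all members have type 1, then $\Pi$ has a polynomial-time reasoner.*
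2. *If some member has type 2 and none has type 3, then $\Pi$ is $\mathrm{QP}_2$-complete on ontologies without transitivity axioms.*
3. *If some member has type 3, then $\Pi$ is ExpTime-complete.*

*Both hardness results hold for ontologies that consist of GCIs and use two role names.*

**Corollary 1.** *A set $\Pi$ as in Theorem 1 has a polynomial-time reasoner iff, for some $k$, every concept category satisfying $\mathsf D_k$ satisfies $\Pi$. This holds whether or not role inclusions and transitivity axioms are allowed.*

*Proof.* If $\Pi$ follows from $\mathsf D_k$, use the reasoner for $\mathsf D_k$. Otherwise, by Lemma 3, some member has type 2 or 3, and Lemma 1 applies. □

## 5. Hardness of Types 2 and 3

A *game of length $t$* consists of an alphabet $\Sigma$ with subsets $\Sigma_{\rm acc},\Sigma_\vee,\Sigma_\wedge$, a word $w_0\in\Sigma^t$, and two maps $f_0,f_1:\Sigma^t\to\Sigma^t$. The maps are given by tables that determine letter $p$ of $f_e(w)$ from the letters of $w$ at positions $p-1,p,p+1$ (those that exist). Let $\mathsf{Win}$ be the least set that contains a word $w$ whenever

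* $w$ has a letter in $\Sigma_{\rm acc}$, or
* $w$ has a letter in $\Sigma_\vee$ and some $f_e(w)$ is in $\mathsf{Win}$, or
* $w$ has a letter in $\Sigma_\wedge$ and both $f_0(w)$ and $f_1(w)$ are in $\mathsf{Win}$.

Chandra et al. (1981) proved that $\mathrm{ASPACE}(s)=\mathrm{DTIME}(2^{O(s)})$ for $s\ge\log n$. Take an alternating machine with binary branching and an input of length $n$. Pack $\lceil\log n\rceil$ work cells into each letter. Store the state and both head positions in the letter under the work head, and build the input into the tables. This gives, in polynomial time, a game with $w_0\in\mathsf{Win}$ iff the machine accepts. The length $t$ is $O(\log^c n)$ for a language in $\mathrm{QP}_{c+1}$, and polynomial for a language in ExpTime.

A *partial word* $v$ is a partial map from $\{1,\dots,t\}$ to $\Sigma$, and $|v|$ is the size of its domain. We use concept names $X_{p,\sigma}$ for the current word and $Y^e_{p,\sigma}$ for its image under $f_e$. Let $X_v$ be the conjunction of the names $X_{p,v(p)}$, and define $Y^e_v$ likewise. Let $Z$ be the conjunction of all the names $X_{p,\sigma}$.

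Each reduction chooses a set $\Omega$ of *colours* and polynomially many *tags* $U\subseteq\Omega$, including $\varnothing$ and $\Omega$. Each tag has a concept name $\langle U\rangle$. The reduction also chooses a tag name $G$ and a quantifier $\mathcal Q$. Put $H_e=\mathcal QR_e.(G\sqcap\mathsf{Acc})$ for $e\in\{0,1\}$. The following axioms are common to all our reductions.

* (G1) $X_v\sqsubseteq Y^e_{p,\sigma}$, whenever the table for letter $p$ of $f_e$ sends the window $v$ to $\sigma$.
* (G2) $X_{p,\sigma}\sqsubseteq\mathsf{Acc}$ for $\sigma\in\Sigma_{\rm acc}$; $X_{p,\sigma}\sqcap H_e\sqsubseteq\mathsf{Acc}$ for $\sigma\in\Sigma_\vee$; and $X_{p,\sigma}\sqcap H_0\sqcap H_1\sqsubseteq\mathsf{Acc}$ for $\sigma\in\Sigma_\wedge$.
* (G3) $\mathsf{Acc}\sqcap\mathsf{Rej}\sqsubseteq\bot$.
* (G4) $\top\sqsubseteq\langle\Omega\rangle$; $\langle\varnothing\rangle\sqsubseteq\bot$; and $\langle U_1\rangle\sqcap\langle U_2\rangle\sqcap\langle U_3\rangle\sqsubseteq\langle U\rangle$ for all tags, not necessarily distinct, with $U_1\cap U_2\cap U_3\subseteq U$.

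We set $C_0=G\sqcap X_{w_0}\sqcap\mathsf{Rej}$.

**Definition 5 (standard interpretation).** An interpretation is *standard* if it has the following form, for some nonempty $\Omega_0\subseteq\Omega$.

* Its domain consists of the *pairs* $(w,\omega)\in\Sigma^t\times\Omega_0$ and some further elements, called *dummies*.
* Every element has a colour, that of $(w,\omega)$ being $\omega$. The name $\langle U\rangle$ denotes the elements with colour in $U$.
* Among the $X$- and $Y$-names, $(w,\omega)$ satisfies exactly those in $X_w$, $Y^0_{f_0(w)}$ and $Y^1_{f_1(w)}$. It satisfies $\mathsf{Acc}$ iff $w\in\mathsf{Win}$, and $\mathsf{Rej}$ iff $w\notin\mathsf{Win}$.
* Dummies satisfy all $X$- and $Y$-names and $\mathsf{Acc}$, but not $\mathsf{Rej}$.
* The pairs that are $R_e$-successors of $(w,\omega)$ are exactly the $(f_e(w),\omega')$ with $\omega'\in\Omega_0$.
* All pairs satisfy $G$. A dummy $R_e$-successor of a pair satisfies $G$ if $\mathcal Q=\forall$, and does not if $\mathcal Q=\exists$.

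**Lemma 4.** *Let $\mathcal O$ consist of (G1)–(G4) and further GCIs that hold in some standard interpretation. Suppose that*

$$G\sqcap Y^e_w\to\mathcal QR_e.(G\sqcap X_w)\tag{4}$$

*is derivable for all $w\in\Sigma^t$ and $e\in\{0,1\}$. Then $C_0\to\bot$ is derivable if $w_0\in\mathsf{Win}$, and $(\mathcal O,C_0)$ is satisfiable otherwise.*

*Proof.* By (G1) and (4), $G\sqcap X_w\to\mathcal QR_e.(G\sqcap X_{f_e(w)})$. Induction on the definition of $\mathsf{Win}$, using $\mathsf B_m$ and (G2), gives $G\sqcap X_w\to\mathsf{Acc}$ for all $w\in\mathsf{Win}$. Now (G3) gives the first claim.

In a standard interpretation, $(w,\omega)$ satisfies $H_e$ iff $f_e(w)\in\mathsf{Win}$. Hence (G2) holds at pairs. It holds at dummies because they satisfy $\mathsf{Acc}$. The axioms (G1), (G3) and (G4) hold by construction. If $w_0\notin\mathsf{Win}$, then $(w_0,\omega)$ satisfies $C_0$. □

It remains to derive (4). We must use the given property $\pi$, whose premises are arbitrary. The next lemma provides substitutions that satisfy them.

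**Lemma 5.** *Let $\gamma:\Omega\to\Lambda\setminus\{\bot\}$, and suppose that each set $\tau(g)=\{\omega:\gamma(\omega)\le g\}$, for $g\in\Lambda$, is a tag. Let $v$ be a partial word and let $\beta$ map its domain to $\Lambda$. Put*

$$h(g)=\langle\tau(g)\rangle\sqcap X_{v[g]},$$

*where $v[g]$ is the restriction of $v$ to $\{p:\beta(p)\not\le g\}$. Then the conclusion of $\pi$, with each filler $s$ replaced by $h(s)$, is derivable from (G4) and $\pi$.*

*Proof.* We have $\tau(g\wedge g')=\tau(g)\cap\tau(g')$ and $v[g\wedge g']=v[g]\cup v[g']$. Hence $h(g\wedge g')\leftrightarrows h(g)\sqcap h(g')$. Also $h(\top)\leftrightarrows\top$, and $h(\bot)\to\bot$ because $\tau(\bot)=\varnothing$. Thus $g\le g'$ implies $h(g)\to h(g')$. Substituting $h(x)$ for each variable $x$ turns every term $s$ into a concept isomorphic to $h(s)$, so all premises are derivable. Apply $\pi$ and $\mathsf B_m$. □

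Put $k=l+m$. In the next two proofs, $\Omega$ consists of $\Omega_0$ and colours $\bullet_i$ for certain indices $i\le l$. There is one dummy of each colour $\bullet_i$. Every element has all dummies as $R_e$-successors, and dummies have no other successors. The following polynomially many GCIs therefore hold.

* (E1) $Y^e_v\sqsubseteq\forall R_e.X_v$ for $|v|\le k$.
* (E2) $\top\sqsubseteq\exists R_e.(\langle\{\bullet_i\}\rangle\sqcap Z)$ for each colour $\bullet_i$.

We always put $\gamma(\bullet_i)=a_i\wedge b$, which is not $\bot$ because $\pi$ is not of type 1. Then $\bullet_i\in\tau(a_i)$, so (E2) gives

$$\top\to\exists R_e.h(a_i)\quad\text{for each colour }\bullet_i.\tag{5}$$

**Lemma 6.** *If $\pi$ has type 3 and $D=\forall R.d$, then $\{\pi\}$ is ExpTime-hard.*

*Proof.* We know that $\bot\ne b\le d\ne\top$, so $m\ge1$, and that $b_j\not\le d$ for all $j$. Take $\Omega_0=\{*\}$ with $\gamma(*)=b$, and a colour $\bullet_i$ for every $i\le l$. All subsets of $\Omega$ are tags. Put $\mathcal Q=\forall$ and $G=\langle\Omega\rangle$, and add (E1) and (E2). Every value of $\gamma$ lies below $b$, so $\tau(b_j)=\tau(d)=\Omega$.

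We derive $Y^e_v\to\forall R_e.X_v$ by induction on $|v|$. For $|v|\le k$ this is (E1). For $|v|>k$, let $\beta$ map the domain of $v$ onto $\{b_1,\dots,b_m\}$. Each $v[b_j]$ is then a proper restriction of $v$, so induction gives $Y^e_v\to\forall R_e.h(b_j)$. The existential conjuncts are given by (5). Lemma 5 yields $Y^e_v\to\forall R_e.h(d)$, and $v[d]=v$ because no $b_j$ lies below $d$.

This proves (4) for games of polynomial length, and Lemma 4 applies. □

**Lemma 7.** *Let $D=\exists R.d$. If $\pi$ has type 3, then $\{\pi\}$ is ExpTime-hard. If $\pi$ has type 2, then $\{\pi\}$ is $\mathrm{QP}_2$-hard.*

*Proof.* We know that $I\ne\varnothing$, that $b\not\le d$, and that $a_i\not\le d$ for all $i$. Take a colour $\bullet_i$ for each $i\notin I$. For each word $u$ over $I$ with $|u|\le t$, we define a nonempty set $G_u\subseteq\Omega_0$. If $|u|<t$, we also define a map $\gamma_u$, with associated tags $\tau_u(g)$.

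* *Type 3.* Put $\Omega_0=G_u=\{*\}$ and $\gamma_u(*)=b\wedge\bigwedge_{i\in I}a_i$. This value is not $\bot$.
* *Type 2.* Put $\Omega_0=I^t$, and let $G_u$ be the set of words in $\Omega_0$ that extend $u$. Put $\gamma_u(\omega)=a_i\wedge b$ if $\omega\in G_{ui}$, and $\gamma_u(\omega)=b$ if $\omega\in\Omega_0\setminus G_u$.

In both cases $\gamma_u(\bullet_i)=a_i\wedge b\not\le d$, and

$$\tau_u(b_j)=\Omega,\qquad\tau_u(d)=G_u,\qquad\tau_u(a_i)\supseteq G_{ui}\ \ (i\in I).$$

The tags are the sets $\tau_u(g)$, the sets $G_u$ and the singletons. For type 3 their number is constant. For type 2 it is polynomial when $t=O(\log n)$. Put $\mathcal Q=\exists$ and $G=\langle\Omega_0\rangle$. Add (E1), (E2) and

* (E3) $G\sqcap Y^e_v\sqsubseteq\exists R_e.(\langle\{\omega\}\rangle\sqcap X_v)$ for $\omega\in\Omega_0$ and $|v|\le k$.

These GCIs hold in the standard interpretation, since only pairs satisfy $G$. We show by induction on $|v|$ that

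$$G\sqcap Y^e_v\to\exists R_e.(\langle G_u\rangle\sqcap X_v)\quad\text{whenever }|u|+|v|\le t.$$

For $|v|\le k$, use (E3) with some $\omega\in G_u$. For $|v|>k$, choose distinct positions $p_i$, for $i\in I$, in the domain of $v$. Put $\beta(p_i)=a_i$, and $\beta(p)=b$ at all other positions. Define $h$ from $\gamma_u$ and $\beta$. Every conjunct on the left side of $\pi$ follows from $G\sqcap Y^e_v$:

* For $i\in I$, the word $v[a_i]$ omits $p_i$. The induction hypothesis for $ui$ gives $\exists R_e.h(a_i)$.
* For $i\notin I$, use (5).
* The domain of $v[b_j]$ lies within $\{p_i:i\in I\}$, so (E1) gives $\forall R_e.h(b_j)$.

Lemma 5 now gives $\exists R_e.h(d)$. No value of $\beta$ lies below $d$, so $h(d)=\langle G_u\rangle\sqcap X_v$. This completes the induction. The case of empty $u$ is (4), and Lemma 4 applies. □

## 6. Checking Categorical Satisfiability

All our reasoners run one saturation procedure, with different values of a width $M$. Fix integers $k\ge1$ and $M\ge2k$.

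Let $\mathsf{sub}$ contain $\top$, $\bot$ and the subconcepts of the instance. Whenever it contains $\forall R.B$, let it also contain $\forall P.B$ for all role names $P$ of the instance. Then $|\mathsf{sub}|=O(n^2)$. A *context* is a subset of $\mathsf{sub}$ with at most $M$ elements.

The procedure computes sets $\mathsf{up}(K)\subseteq\mathsf{sub}$ for contexts $K$, and edges $K\xrightarrow{R}L$ between contexts. It uses the sets $\mathcal B_P(K)$ that consist of

* $\top$;
* each $B$ such that $\forall R.B\in\mathsf{up}(K)$ and $P\sqsubseteq^*R$;
* each $\forall S.B$ such that $\forall R.B\in\mathsf{up}(K)$, $P\sqsubseteq^*S\sqsubseteq^*R$ and $S$ is transitive.

Note that $P\sqsubseteq^*R$ implies $\mathcal B_R(K)\subseteq\mathcal B_P(K)$. The procedure applies the rules of Table 1 exhaustively and accepts iff $\bot\in\mathsf{up}(\{C_0\})$.

| Rule | Statement ($K,L,L'$ range over contexts) |
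|---|---|
| R1 | $K\cup\{\top\}\subseteq\mathsf{up}(K)$. If $\bot\in\mathsf{up}(K)$, then $\mathsf{up}(K)=\mathsf{sub}$. |
| R2 | $\mathsf{up}(K)$ is closed under the GCIs. It contains $C\sqcap D\in\mathsf{sub}$ iff it contains $C$ and $D$. |
| R3 | If $\exists R.C\in\mathsf{up}(K)$, then $K\xrightarrow{R}\{C\}$. |
| R4 | If $K\xrightarrow{P}L$, $P\sqsubseteq^*R$ and $L'\subseteq L\cup\mathcal B_P(K)$, then $K\xrightarrow{R}L'$. |
| R5 | If $K\xrightarrow{S}L\xrightarrow{S}L'$ and $S$ is transitive, then $K\xrightarrow{S}L'$. |
| R6 | Let $K\xrightarrow{R}L$ and $D\in\mathsf{up}(L)$. If $D=\bot$, then $\bot\in\mathsf{up}(K)$. If $\exists R.D\in\mathsf{sub}$, then $\exists R.D\in\mathsf{up}(K)$. |
| R7 | If $L\subseteq\mathcal B_R(K)$, $D\in\mathsf{up}(L)$ and $\forall R.D\in\mathsf{sub}$, then $\forall R.D\in\mathsf{up}(K)$. |

*Table 1: Saturation at width $M$.*

The procedure takes time $n^{O(M)}$. Read contexts as conjunctions, $D\in\mathsf{up}(K)$ as $K\sqsubseteq D$, and $K\xrightarrow{R}L$ as $K\sqsubseteq\exists R.L$. Under this reading every rule is valid in the models of $\mathcal O$. So the procedure rejects all satisfiable instances.

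To show that it accepts enough, we build a concept category from its output. Let $\Delta$ be the set of contexts $K$ with $\bot\notin\mathsf{up}(K)$. For $J\subseteq\mathsf{sub}$, put $[J]=\{K\in\Delta:J\subseteq\mathsf{up}(K)\}$, and write $[D]$ for $[\{D\}]$. A context $J$ either belongs to $[J]$ or has $\mathsf{up}(J)=\mathsf{sub}$. Hence

$$[J]\subseteq[D]\ \text{ implies }\ D\in\mathsf{up}(J),\quad\text{for each context }J.\tag{6}$$

**Definition 6.** Let $K\in\Delta$ and $U\subseteq\Delta$.

* $K$ is *$R$-closed* if $[J]=\varnothing$ for some $J\subseteq\mathcal B_R(K)$ with $|J|\le k$.
* $K\in\Box_RU$ iff $K$ is $R$-closed or $[B]\subseteq U$ for some $B\in\mathcal B_R(K)$.
* An *$R$-witness* of $K$ is a pair $\xi=(P,L)$ with $P\sqsubseteq^*R$, $K\xrightarrow{P}L$ and $|L|\le k$.
* The *distance* $\delta(\xi,U)$ is the least size of a set $J\subseteq\mathcal B_P(K)$ with $[L\cup J]\subseteq U$. It is $\infty$ if there is no such set.

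Let $N=n^{O(k)}$ be a positive bound on the number of witnesses of a context. It does not depend on $M$. Distances can only decrease as $U$ grows.

**Lemma 8.** *For every $R$-witness $\xi$ of $K\in\Delta$:*

1. *$\delta(\xi,U\cap V)\le\delta(\xi,U)+\delta(\xi,V)$;*
2. *$\delta(\xi,\varnothing)>M-k$;*
3. *$K$ is not $R$-closed, and $K\in\Box_RV$ implies $\delta(\xi,V)\le1$.*

*Proof.* For (1), take the union of the two sets $J$. For (2), let $\xi=(P,L)$ and $J\subseteq\mathcal B_P(K)$ with $|J|\le M-k$. Then $K\xrightarrow{P}L\cup J$ by R4. So $L\cup J\in\Delta$ by R6, and $[L\cup J]\ne\varnothing$. For (3), if $K$ were $R$-closed, then $\delta(\xi,\varnothing)\le k\le M-k$, contrary to (2). The rest follows from the definition of $\Box_R$. □

**Lemma 9.** *Let $\Diamond_R$ be monotone maps on the subsets of $\Delta$ such that*

* *(W1) $K\in\Diamond_RU$ if some $R$-witness of $K$ has distance $0$ from $U$;*
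* *(W2) $K\in\Diamond_RU$ only if some $R$-witness of $K$ has distance at most $M-2k$ from $U$.*

*Evaluate concept names $A$ as $[A]$, and $\top,\bot,\sqcap,\exists R,\forall R$ as $\Delta,\varnothing,\cap,\Diamond_R,\Box_R$. Then inclusion of values satisfies $\mathsf D_k$ and all basic properties, except possibly the existential halves of $\mathsf B_h$ and $\mathsf B_\circ$. If it also satisfies those halves and $\Pi$, then the procedure accepts whenever $C_0\to\bot$ is derivable from $\Pi$.*

*Proof.* We first show by induction that each $C\in\mathsf{sub}$ has value $[C]$. Only restrictions need an argument.

* If $K\in[\exists R.D]$, then $(R,\{D\})$ is a witness at distance $0$ from $[D]$, and (W1) applies. Conversely, let $K\in\Diamond_R[D]$. By (W2) and R4 there is an edge $K\xrightarrow{R}L'$ with $[L']\subseteq[D]$. Now use (6) and R6.
* If $K\in[\forall R.D]$, then $D\in\mathcal B_R(K)$, so $K\in\Box_R[D]$. Conversely, if $K\in\Box_R[D]$, then $[J]\subseteq[D]$ for some context $J\subseteq\mathcal B_R(K)$. Now use (6) and R7.

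So R2 gives $\mathsf B_\sqsubseteq$. The properties $\mathsf B_c$, $\mathsf B_\sqcap$, $\mathsf B_m$, the universal half of $\mathsf B_h$, and $\top\to\forall R.\top$ are immediate.

For the universal half of $\mathsf B_\circ$, let $S$ be transitive and $K\in\Box_SU$. If $K$ is $S$-closed, there is nothing to prove. Otherwise $[B]\subseteq U$ for some $B\in\mathcal B_S(K)$. Put $B'=\forall S.B$ if $B$ comes from the second clause defining $\mathcal B_S(K)$, and $B'=B$ otherwise. Then $B'\in\mathcal B_S(K)$, and $B\in\mathcal B_S(K')$ for all $K'\in[B']$. Thus $[B']\subseteq\Box_SU$, and $K\in\Box_S\Box_SU$.

Next let $K\in\Box_RU_1\cap\dots\cap\Box_RU_k$, and put $V=U_1\cap\dots\cap U_k$. Unless $K$ is $R$-closed, there is $J\subseteq\mathcal B_R(K)$ with $|J|\le k$ and $[J]\subseteq V$.

* If $V=\varnothing$, then $K$ is $R$-closed. This gives $\mathsf D_k^\forall$.
* If $K\in\Diamond_R\Delta$, then $K$ has a witness $(P,L)$ and is not $R$-closed. By R4, $(P,J)$ is a witness, and its distance from $V$ is $0$. This gives $\mathsf D_k^\exists$.
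* If $K\in\Diamond_RU_0$, then by (W2) and Lemma 8 some witness has distance at most $M-k$ from $U_0\cap V$. So this set is nonempty. This gives $\mathsf D_k^\bot$.

Under the final hypothesis, inclusion of values is a concept category satisfying $\Pi$, so it contains all derivable arrows. If $C_0\to\bot$ is derivable, then $[C_0]=\varnothing$, and (6) gives $\bot\in\mathsf{up}(\{C_0\})$. □

*Proof of Theorem 1.* Lemmas 6 and 7 give the lower bounds. For item 3, an ExpTime decision procedure for satisfiability provides a reasoner. For the other two items, let $k\ge2$ bound the number of restrictions in each member of $\Pi$. By Lemmas 3 and 9, the members of type 1 need no further check.

*Item 1.* Take $M=2k$. Let $K\in\Diamond_RU$ iff some $R$-witness of $K$ has distance $0$ from $U$. Conditions (W1) and (W2) hold. So does $\mathsf B_h$, since every $P$-witness is an $R$-witness when $P\sqsubseteq R$.

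For $\mathsf B_\circ$, let $K\in\Diamond_S\Diamond_SU$. There is an $S$-witness $(P,L)$ of $K$ with $[L]\subseteq\Diamond_SU$. By R6 we have $L\in\Delta$, so $L\in[L]$. Hence $L$ has an $S$-witness $(P',L')$ with $[L']\subseteq U$. By R4 and R5, $(S,L')$ is an $S$-witness of $K$, so $K\in\Diamond_SU$. The running time is $n^{O(k)}$.

*Item 2.* Define $\lambda\in(0,1)$ by $\lambda^k=(k-1)/(k-\tfrac12)$. Let $T=O(\log n)$ be the least integer with $N\lambda^T\le\frac12$, and take $M=kT+2k$. With $\lambda^\infty=0$, define

$$K\in\Diamond_RU\quad\text{iff}\quad\sum_{\xi}\lambda^{\delta(\xi,U)}\ge1,$$

where $\xi$ ranges over the $R$-witnesses of $K$. This map is monotone and satisfies (W1) and $\mathsf B_h$. It satisfies (W2) because the sum is less than $1$ if all distances exceed $T$. There are no transitivity axioms to check.

Consider a member of type 2, and put $r=|I|$. Then $2\le r\le k$, since no $a_i\wedge b$ is $\bot$. Assign sets to its variables so that the premises hold. Let $U_i$, $V$ and $U$ be the values of $a_i$, $b$ and $d$. Then

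$$U_i\cap V\subseteq U\ \ (i\in I),\qquad V\cap\bigcap_{i\in I}U_i=\varnothing.$$

Let $K$ belong to the left side of the conclusion, and let $\xi$ be an $R$-witness of $K$. Lemma 8 gives $\delta(\xi,V)\le k$. Hence $\delta(\xi,U)\le\delta(\xi,U_i)+k$ for all $i\in I$. Moreover, $\delta(\xi,U_i)>T$ for some $i\in I$, since otherwise $\delta(\xi,\varnothing)\le rT+k\le M-k$. Therefore

$$\sum_{i\in I}\lambda^{\delta(\xi,U_i)}\le(r-1)\,\lambda^{-k}\lambda^{\delta(\xi,U)}+\lambda^T.$$

Sum over $\xi$. The left side totals at least $r$, because $K\in\Diamond_RU_i$ for each $i\in I$. The terms $\lambda^T$ total at most $\frac12$. Consequently

$$\sum_\xi\lambda^{\delta(\xi,U)}\ge\lambda^k\,\frac{r-\frac12}{r-1}\ge\lambda^k\,\frac{k-\frac12}{k-1}=1.$$

So $K\in\Diamond_RU$, and the property holds. The running time is $n^{O(\log n)}$. □

## 7. An Infinite Hierarchy

Fix $c\ge1$ and distinct role names $S_1,\dots,S_c$. For $r\in\{1,\dots,c\}$, the one-step property $\mathsf W_r$ has the premises

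$$x_0\sqcap y\to z,\quad x_1\sqcap y\to z,\quad x_0\sqcap x_1\sqcap y_r\to\bot,\quad y_q\to y\ \ (r\le q\le c),\quad z_q\to z\ \ (1\le q\le c)$$

and the conclusion

$$\exists R.x_0\sqcap\exists R.x_1\sqcap\forall R.y\sqcap\mathop{\sqcap}_{q=1}^{c}(\forall S_q.y_q\sqcap\exists S_q.z_q)\to\exists R.z.$$

Here $R$ ranges over the role names other than $S_1,\dots,S_c$. The first premise alone makes $\mathsf W_r$ sound. Put $\Pi_c=\{\mathsf W_1,\dots,\mathsf W_c\}$.

Informally, a derived filler covers some $S_q$-successors, for each $q$. The property $\mathsf W_r$ doubles their number for $q=r$, preserves it for $q>r$, and may reset it to one for $q<r$. The logarithms of these numbers behave like the digits of a counter.

**Theorem 2 (hierarchy).** *For each $c\ge1$, the set $\Pi_c$ is $\mathrm{QP}_{c+1}$-complete on ontologies that consist of GCIs.*

*Proof.* **Upper bound.** We use Section 6 with $k=1$. Put $\ell=\lfloor\log_2N\rfloor+1$, $T=\ell^c$ and $M=2T+1$. Define each $\Diamond_{S_q}$ by the existence of a witness at distance $0$.

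Fix $K\in\Delta$. Let $\mu_q^i(U)$ be the number of $S_q$-witnesses of $K$ at distance at most $i$ from $U$. Put

$$\rho^i(U)=\sum_{q=1}^c\ell^{\,q-1}\lfloor\log_2\mu^i_q(U)\rfloor,$$

with value $-\infty$ if some $\mu^i_q(U)$ is $0$. Each digit is less than $\ell$, so $\rho^i(U)<T$. For a role $R$ other than the $S_q$, let $\delta_R(U)$ be the least distance of an $R$-witness of $K$ from $U$, or $\infty$ if there is none. Define

$$K\in\Diamond_RU\quad\text{iff}\quad\text{for all }i\in\{0,\dots,T\}:\ \ \delta_R(U)\le i\ \text{ or }\ \rho^i(U)\ge i.\tag{7}$$

This map is monotone and satisfies (W1). The case $i=T$ gives (W2).

We verify $\mathsf W_r$, writing its variables for their values. Suppose that the premises hold and that $K$ belongs to the left side. We check (7) for $z$.

Since $K\in\Diamond_{S_q}z_q$ and $z_q\subseteq z$, we have $\mu_q^i(z)\ge1$ for all $q$ and $i$. This settles $i=0$. Now let $1\le i\le T$. If $\delta_R(x_e)\le i-1$ for some $e\in\{0,1\}$, then $\delta_R(z)\le i$ by Lemma 8. So assume that $\rho^{i-1}(x_e)\ge i-1$ for both values of $e$.

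For $q\ge r$ we have $x_e\cap y_q\subseteq z$. Hence an $S_q$-witness within distance $i-1$ of $x_e$ is within distance $i$ of $z$. No $S_r$-witness is within distance $i-1$ of both $x_0$ and $x_1$. Such a witness would be within distance $2i-1\le M-1$ of $x_0\cap x_1\cap y_r=\varnothing$, contrary to Lemma 8.

Choose $e$ so as to minimize $\mu_r^{i-1}(x_e)$. Then

$$\mu_r^i(z)\ge2\mu_r^{i-1}(x_e),\qquad\mu_q^i(z)\ge\mu_q^{i-1}(x_e)\ \ (q>r).$$

In passing from $\rho^{i-1}(x_e)$ to $\rho^i(z)$, digit $r$ increases and the higher digits do not decrease. The lower digits lose at most $\ell^{\,r-1}-1$ in total. Thus $\rho^i(z)\ge i$.

By Lemma 9, the procedure is a reasoner for $\Pi_c$. Its running time is $n^{O(T)}=2^{O(\log^{c+1}n)}$.

**Lower bound.** Take a game of length $t=O(\log^cn)$. Now put $\ell=\lfloor t^{1/c}\rfloor=O(\log n)$, so that $(\ell+1)^c>t$. Let $\Omega_0=\{*\}$, let $\Omega_q=\{q\}\times\{0,1\}^\ell$ for $1\le q\le c$, and let $\Omega$ be the union of these sets.

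For a tuple $\vec u=(u_1,\dots,u_c)$ of binary words of length at most $\ell$, define

$$G_{\vec u}=\{*\}\cup\{(q,\alpha)\in\Omega:\alpha\text{ extends }u_q\},\qquad\operatorname{rk}(\vec u)=\sum_{q=1}^c(\ell+1)^{q-1}(\ell-|u_q|).$$

The tags are $\varnothing$, the singletons, the sets $\Omega_q$ and $G_{\vec u}$, and the sets $F_r=\{*\}\cup\Omega_r\cup\dots\cup\Omega_c$. Their number is polynomial. Put $\mathcal Q=\exists$ and $G=\langle\Omega\rangle$, and choose $R_0,R_1$ different from all $S_q$. Add the GCIs

$$\top\sqsubseteq\exists R_e.\langle\{*\}\rangle,\qquad Y^e_{p,\sigma}\sqsubseteq\forall R_e.(\langle\{*\}\rangle\sqcap X_{p,\sigma}),$$

$$\top\sqsubseteq\forall S_q.(\langle\Omega_q\rangle\sqcap Z),\qquad\top\sqsubseteq\exists S_q.(\langle\{\omega\}\rangle\sqcap Z)\quad(\omega\in\Omega_q).$$

They hold in the following standard interpretation. There is one dummy of each colour, including $*$. Pairs have no dummy $R_e$-successors. The only $R_e$-successor of a dummy is the dummy of colour $*$. The $S_q$-successors of every element are the dummies with colours in $\Omega_q$.

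We show by induction on $|v|$ that

$$Y^e_v\to\exists R_e.(\langle G_{\vec u}\rangle\sqcap X_v)\quad\text{whenever }|v|\le\operatorname{rk}(\vec u).$$

For empty $v$, use the first GCI. Otherwise $\operatorname{rk}(\vec u)\ge1$, and we let $r$ be least with $|u_r|<\ell$. For $i\in\{0,1\}$, form $\vec u^{\,i}$ by replacing $u_1,\dots,u_{r-1}$ with empty words and appending $i$ to $u_r$. Both tuples have rank $\operatorname{rk}(\vec u)-1$.

Let $v'$ be $v$ with one position $p$ removed, and choose colours $\omega_q\in\Omega_q\cap G_{\vec u}$. Apply $\mathsf W_r$ with

$$x_i=\langle G_{\vec u^{\,i}}\rangle\sqcap X_{v'},\qquad y=\langle F_r\rangle\sqcap X_{p,v(p)},\qquad z=\langle G_{\vec u}\rangle\sqcap X_v,$$

$$y_q=\langle\Omega_q\rangle\sqcap Z,\qquad z_q=\langle\{\omega_q\}\rangle\sqcap Z.$$

The premises follow from (G4), because

$$G_{\vec u^{\,i}}\cap F_r\subseteq G_{\vec u},\qquad G_{\vec u^{\,0}}\cap G_{\vec u^{\,1}}\cap\Omega_r=\varnothing,\qquad\Omega_q\subseteq F_r\ \ (q\ge r),\qquad\omega_q\in G_{\vec u}.$$

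The conjuncts $\exists R_e.x_i$ follow from $Y^e_v$ by induction, and the other conjuncts follow from the added GCIs. This completes the induction.

The tuple of empty words has rank $(\ell+1)^c-1\ge t$ and tag $\Omega$. So (4) is derivable, and Lemma 4 applies. □

## 8. Related Work

Le Duc and Brieulle (2025) introduced the programme studied here, singled out Property (2), and observed that admitting arbitrary sets of universal restrictions causes an exponential blow-up. They examine one weakening. Theorem 1 covers all finite sets of sound single-role one-step properties, and our proofs use none of their results.

Under the set-theoretical semantics, Baader et al. (2005) and Hofmann (2005) proved that conjunction and universal restriction make reasoning with GCIs ExpTime-hard. Krötzsch et al. (2013) give related bounds for Horn DLs. Our axioms (G1) and (G2) follow the usual simulation of alternating machines. Those hardness results use the full laws of the restrictions. Lemmas 5–7 instead obtain the simulation from an arbitrary property that is not of type 1.

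Sofronie-Stokkermans (2013) gives polynomial procedures for semilattices with monotone operators, which underlie our basic properties. Kurucz et al. (2010) classify tractability of $\mathcal{EL}$ under constraints on the role relations. Such constraints strengthen the set-theoretical semantics, whereas our properties lie below it.

One-step rules come from coalgebraic modal logic (Schröder and Pattinson, 2009). Vardi (1989) related the complexity of non-normal modal logics to the law that combines two boxes. The closest work on conjunctive languages is by Gorín and Schröder (2014), who read sufficient conditions for tractability off the shape of one-step rules. We obtain a condition that is also necessary in our setting. We know of no earlier occurrence of the classes $\mathrm{QP}_j$ among weakenings of a DL.

Table 1 is a bounded-width version of consequence-based reasoning (Kazakov, 2009; Simančík et al., 2014). The operators $\Box_R$ and $\Diamond_R$ form a neighbourhood model (Chellas, 1980). The weighted sum in the proof of Theorem 1 adapts the idea behind Kraft's inequality.

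## 9. Conclusion and Future Work

Among finite sets of sound single-role one-step properties, the replacement proposed by Le Duc and Brieulle can be improved exactly as far as the families $\mathsf D_k$. A polynomial-time reasoner may test disjointness of any fixed arity. It may also combine a fixed number of universal fillers when some successor is known to exist. Any such property that does not follow from some $\mathsf D_k$ excludes running time $n^{o(\log n)}$ for every sound reasoner that implements it on all concepts. Losing tractability does not always cost exponential time, however: infinitely many quasi-polynomial levels occur.

Our lower bounds extend to richer languages. Our upper bounds do not cover disjunction, negation or role assertions, and the quasi-polynomial ones exclude transitive roles. We have not determined the exact cost of type 2 with transitive roles. We also leave open whether every finite set of sound one-step properties, on any number of roles, has a polynomial-time reasoner, is complete for some $\mathrm{QP}_j$, or is ExpTime-complete.
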